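# Nearly Tight Minimax Rates for ℓ₂ and ℓ∞ Lipschitz Quasi-Convex Losses on Every Bounded Convex Set, with Applications to Multi-Dimensional Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for multi-dimensional classification (MDC) rest on vector contraction, which uses only the Lipschitz continuity of the loss. Many bounded surrogates, including ramp losses and clipped convex losses, are also quasi-convex. We determine how much this property is worth. Let $\sigma_d$ and $\tau_d$ be the largest margins at which a class of score functions shatters $d$ inputs through affine tests and through Lipschitz tests, and put
$$\varepsilon_n=\max_{d\le n}\min\Big\{\sigma_d,\ \sqrt{d\,\sigma_d\tau_d/n}\Big\}.$$
For every bounded convex class, every norm and every bounded 1-Lipschitz quasi-convex loss, we construct a learner with excess risk $O(\varepsilon_n\log^4 n)$. The constant does not depend on the number of outputs. For classes with a single input, that is, for stochastic optimization over an arbitrary bounded convex set, some such loss forces excess risk $\Omega(\varepsilon_n/(\sqrt\nu\log n))$ on every learner. Here $\nu$ depends only on the norm. It is constant for $\ell_2$, and at most logarithmic in the dimension for $\ell_\infty$ and for the mixed norm used in MDC. For these norms, $\varepsilon_n$ is therefore the minimax rate on every bounded convex set, up to logarithms. For kernel MDC models with $q$ dimensions, $k$ classes and separately bounded weight vectors, the worst-case rate under the mixed norm is $\widetilde\Theta(q^{3/4}\sqrt{k/n})$ once $n\ge q^{3/2}k$.

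## 1 Introduction

In multi-class classification, an instance receives one label. In multi-dimensional classification it receives $q$ labels, each from its own set of $k$ classes. A song, for example, has a genre, a language and a mood. A model for this task outputs many scores, and one wants to know how their number and structure affect the amount of data needed.

Anonymous (2027) studied this question through vector-contraction inequalities for bounded $\ell_2$ and $\ell_\infty$ Lipschitz losses. That work asks whether its rates are optimal, and how structure such as sparsity or dependence among the dimensions should enter them.

Contraction controls all models in a class at once, and with many outputs the best learner can do much better than such a bound. This is well known for convex losses (Shalev-Shwartz et al., 2010; Feldman, 2016). However, a convex function that is bounded on the whole score space is constant. Bounded surrogates are typically made by clipping or squashing a convex function, which preserves only the convexity of its sublevel sets. This leads to our question:

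*Which geometric property of a model class determines its minimax rate under Lipschitz losses with convex sublevel sets?*

There are two difficulties. *First*, averages of quasi-convex functions need not be quasi-convex. The risk can have exponentially many well-separated minimizers, so the usual arguments for convex risks do not apply. *Second*, the answer is not a function of the familiar rates. We exhibit sets that have the same rate for linear losses and the same rate of uniform convergence for Lipschitz losses, but polynomially different rates for quasi-convex losses.

We show that the answer is a truncated geometric mean of two shattering margins, taken scale by scale. Our contributions are as follows.

- We prove the upper bound $O(\varepsilon_n\log^4n)$ for every bounded convex class of score functions and every norm (Theorem 6).
- We prove a lower bound for every bounded convex set of scores (Theorem 9). For stochastic optimization under the $\ell_2$, $\ell_\infty$ and mixed norms, it matches the upper bound up to logarithms. It holds for improper learners and for clipped convex losses.
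- We compute the rate for kernel MDC models, for $\ell_p$ balls and for ellipsoids (Section 5).

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$ and $L=\log(en)$. The letters $c,C$ denote positive absolute constants that may change from line to line. The notation $\widetilde\Theta$ hides powers of logarithms. We assume that all maps are measurable, which is automatic for countable input spaces.

### 2.1 Multi-Dimensional Classification

Let $\mathcal X$ be the input space and $\mathcal Y=[k]^q$ the label space, with $k\ge2$. A model is a map $f:\mathcal X\to\mathbb R^K$. Usually $K=qk$, with a score $v^j_s$ for class $s$ of dimension $j$. Models that score entire label vectors have $K=k^q$. We allow any $K\le|\mathcal Y|$, and our upper bounds hold for any label set.

The score space carries a norm $\|\cdot\|$. The main examples are $\ell_2$, $\ell_\infty$ and the mixed norm
$$\|v\|_{2,\infty}=\Big(\sum_{j\le q}\max_{s\le k}|v^j_s|^2\Big)^{1/2}.$$

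Let $D=((x_i,y_i))_{i\le n}$ be an i.i.d. sample from $P$. The risk and empirical risk are
$$R(f)=\mathbb E\,\ell(f(x),y),\qquad \widehat R_D(f)=\frac1n\sum_{i\le n}\ell(f(x_i),y_i).$$

When $\mathcal X$ is a single point, a class is a set $W\subseteq\mathbb R^K$, and learning means minimizing $\mathbb E\,\ell(w,y)$ over $W$. This is the standard setting of stochastic optimization.

### 2.2 Related Evaluation Metrics

A function is *quasi-convex* if its sublevel sets are convex. The margin $\mathrm{mar}_j(v,y)=v^j_{y^j}-\max_{s\ne y^j}v^j_s$ is concave in $v$. Hence, for any nonincreasing $\varphi$, such as the ramp or a decreasing sigmoid, the following surrogates for **Exact Match** are quasi-convex:
$$\max_j\varphi(\mathrm{mar}_j(v,y)),\qquad \min\Big\{M,\Big(\sum_j(1-\mathrm{mar}_j(v,y))_+^2\Big)^{1/2}\Big\}.$$

The **Hamming** surrogate $\frac1q\sum_j\varphi(\mathrm{mar}_j)$ is an average of quasi-convex losses. Attach an independent uniform index $j$ to each example and charge only that summand. This preserves the risk, so our upper bound on excess risk also covers this surrogate, with the Lipschitz constant of a summand.

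### 2.3 Related Complexity Measures

**Definition 1 (Shattering margins).** Take inputs $x_1,\dots,x_d$, not necessarily distinct, and models $f_b\in\mathcal F$ indexed by $b\in\{0,1\}^d$. Put $A_i^a=\{f_b(x_i):b_i=a\}$. With suprema over all such choices, define
$$\sigma_d=\sup\min_{i\le d}\operatorname{dist}(\operatorname{conv}A_i^0,\operatorname{conv}A_i^1),\qquad \tau_d=\sup\min_{i\le d}\operatorname{dist}(A_i^0,A_i^1),$$
and
$$\varepsilon_n(\mathcal F)=\max_{1\le d\le n}\min\Big\{\sigma_d,\sqrt{d\,\sigma_d\tau_d/n}\Big\}.$$

The sequence $\sigma_d$ is the inverse of the fat-shattering dimension of linear functionals of the scores. For a set $W$, the number $\tau_d$ is the best possible separation of $2^d$ points of $W$. Both sequences are nonincreasing, and $\sigma_d\le\tau_d$. Writing $B=\sup_{x,f,f'}\|f(x)-f'(x)\|$, we have
$$\sigma_1=\tau_1=B,\qquad B/\sqrt n\le\varepsilon_n\le B.\tag{1}$$

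**Definition 2 (Maurey number).** The Maurey number $\nu$ of a norm is the least positive integer with the following property. For every finite subset $S$ of the unit ball, each point of $\operatorname{conv}S$ is within $1/8$ of an average of $\nu$ points of $S$, with repetitions allowed.

Maurey's sampling argument (Pisier, 1981) gives $\nu\le CT_2^2$, where $T_2$ is the type-2 constant of the norm. Thus $\nu\le C$ for $\ell_2$, $\nu\le C\log k$ for the mixed norm, and $\nu\le C\log(2K)$ for $\ell_\infty$.

## 3 Upper Bounds for Quasi-Convex Lipschitz Losses

This section states our assumptions, gives a lemma on learning convex constraints, and uses it to define the learner. All proofs are in the Appendix.

**Assumption 3.** The class $\mathcal F$ is convex and $0<B<\infty$.

**Assumption 4.** The loss takes values in $[0,M]$ for some finite $M$. Each function $\ell(\cdot,y)$ is quasi-convex and 1-Lipschitz for $\|\cdot\|$.

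Other Lipschitz constants are handled by rescaling the norm. The *minimax excess risk* is
$$\mathcal E_n(\mathcal F)=\sup_\ell\ \inf_{\hat f}\ \sup_P\ \Big(\mathbb E R(\hat f)-\inf_{f\in\mathcal F}R(f)\Big),$$
where $\ell$ ranges over the losses satisfying Assumption 4. The learner knows $\ell$, may randomize, and may return a model outside $\mathcal F$.

A *constraint* is a pair $(x,Q)$ with $Q\subseteq\mathbb R^K$ closed and convex. A model satisfies it if $f(x)\in Q$. Fix any rule $A$ that maps each finite set of constraints that is satisfiable in $\mathcal F$ to a model of $\mathcal F$ satisfying it. Define
$$\bar A(c_1,\dots,c_m)=2^{-m}\sum_{S\subseteq[m]}A(\{c_i:i\in S\}),\qquad \Gamma(m)=\frac1m\max_{d\le m}d\sigma_d .$$

**Lemma 5.** *Let Assumption 3 hold and let $1\le m<2n$. Draw $c_1,\dots,c_m$ and $(x,Q)$ i.i.d. from a distribution on a finite satisfiable set of constraints. Then, for an absolute constant $C_1\ge1$,*
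$$\mathbb E\operatorname{dist}\big(\bar A(c_1,\dots,c_m)(x),Q\big)\le C_1L^3\,\Gamma(m).$$

**The learner.** Fix a reference model $f_0\in\mathcal F$ in advance. Put
$$m_t=2^t,\qquad \Gamma_t=\Gamma(m_t),\qquad \gamma_t=C_1L^3\Gamma_t,$$
and let $T$ be the first $t\ge0$ with $\Gamma_t\le\varepsilon_n$. The learner receives $D$ and any model $f\in\mathcal F$, which we call the teacher.

1. At level $t$, round each loss $\ell(f(x_i),y_i)$ up to the grid $\ell(f_0(x_i),y_i)+\gamma_t\mathbb Z$. Let $c_i^t$ be the constraint that the loss on example $i$ is at most this value. It is convex by Assumption 4, and $f$ satisfies it.
2. For i.i.d. uniform indices $I_1,I_2,\ldots\in[n]$, define the student $u_t=\bar A(c^t_{I_1},\dots,c^t_{I_{m_t}})$.
3. Put $\Delta_t=\mathbb E_I\frac1n\sum_i|\ell(u_t(x_i),y_i)-\ell(f(x_i),y_i)|$. Let $t^*$ be the first $t\le T$ with $\Delta_t>8\gamma_t$, or $T$ if there is none.
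4. Return $\hat f=u_{t^*}$, which belongs to $\mathcal F$.

**Theorem 6.** *Let Assumptions 3 and 4 hold, and let $0<\delta<1$. With probability at least $1-\delta$ over $D$, the following holds for every teacher $f\in\mathcal F$:*
$$\mathbb E_I R(\hat f)\le\widehat R_D(f)+CL\Big(L^3+\log\frac2\delta\Big)\varepsilon_n(\mathcal F)+M\sqrt{\frac{\log(2/\delta)}{2n}}.$$
*Moreover, $\mathcal E_n(\mathcal F)\le CL^4\varepsilon_n(\mathcal F)$.*

**Remark 7.** Up to logarithms, uniform convergence gives the rate $\varepsilon_n^{\rm lin}=\max_{d\le n}\sigma_d\sqrt{d/n}$ for linear losses and $\varepsilon_n^{\rm Lip}=\max_{d\le n}\tau_d\sqrt{d/n}$ for Lipschitz losses. Definition 1 implies
$$\varepsilon_n^{\rm lin}\le\varepsilon_n\le\sqrt{\varepsilon_n^{\rm lin}\,\varepsilon_n^{\rm Lip}},\qquad \varepsilon_n\le\sigma_d+B\sqrt{d/n}\quad\text{for every }d.$$
Thus decay of $\sigma_d$ alone suffices for learning, even when $\tau_d$ does not decay. The teacher may overfit, and the guarantee is for its student.

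## 4 Matching Lower Bounds on Every Convex Set

The margins $\sigma_d$ and $\tau_d$ may be witnessed by unrelated configurations. We first merge these into one configuration, and then build a hard loss on it.

**Lemma 8.** *Let $W\subseteq\mathbb R^K$ be convex with diameter $B\in(0,\infty)$. Suppose that $\sigma_d\ge B/\sqrt n$ and $d\ge C_2\nu L^2$, where $C_2$ is a sufficiently large absolute constant. Put $\sigma=\sigma_d/8$. There are positive integers $h,m$ with*
$$cd/(\nu L^2)\le h\le m\le d/5,$$
*a scale $r\in[\tau_d/8,B]$, and 1-Lipschitz affine functions $g_1,\dots,g_m$, together with points $w_b\in W$ and vectors $\omega(b)\in\{\pm1\}^m$ indexed by $b\in\{0,1\}^h$, such that:*

*(a) $|g_i(w_b)-\sigma\omega_i(b)|\le\sigma/1024$ for all $i$ and $b$.*

*(b) For $b\ne b'$, the vectors $\omega(b)$ and $\omega(b')$ differ in at least $m/4$ coordinates.*

*(c) The set $\{w_b\}$ has diameter at most $4r$, and each $w_b$ is at distance at least $r/4$ from the convex hull of the others.*

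**Theorem 9.** *For every bounded convex set $W\subseteq\mathbb R^K$ with at least two points, every norm and every $n$,*
$$\frac{c}{\sqrt\nu\,L}\,\varepsilon_n(W)\ \le\ \mathcal E_n(W)\ \le\ CL^4\,\varepsilon_n(W).$$
*The lower bound holds for a loss of the form $\min\{B,\psi(v,y)\}$, where $B$ is the diameter of $W$ and $\psi$ is convex in $v$. It also bounds $\mathcal E_n(\mathcal F)$ from below for any class with $\{f(x_0):f\in\mathcal F\}\supseteq W$ at some input $x_0$.*

**Remark 10.** Both proofs explain the geometric mean through a variance. In the upper bound, successive approximations to the student's loss differ by roughly $\sigma_d$ on average and by at most roughly $\tau_d$ everywhere. In the lower bound, frequent examples impose a penalty of order $\sigma_d$ for mixing candidates. This forces the learner to choose one candidate, using rare examples that have total probability about $\sigma_d/\tau_d$ and losses of size $\tau_d$. In both cases the variance is about $\sigma_d\tau_d$.

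## 5 Minimax Rates for Different Prediction Models

### 5.1 Kernel Models

Fix a map $\phi$ into a Hilbert space with $\max_x\|\phi(x)\|=1$, and let
$$\mathcal F_\Lambda=\big\{x\mapsto(\langle w_s^j,\phi(x)\rangle)_{j\le q,\,s\le k}\ :\ \|w_s^j\|\le\Lambda\text{ for all }j,s\big\}.$$

**Corollary 11.** *Up to powers of $\log(enqk)$,*
$$\mathcal E_n(\mathcal F_\Lambda)=\begin{cases}\widetilde\Theta\big(\Lambda q^{3/4}\sqrt{k/n}\big)&\text{for the mixed norm and }n\ge q^{3/2}k,\\[2pt] \widetilde\Theta\big(\Lambda\sqrt{qk/n}\big)&\text{for }\ell_\infty\text{ and }n\ge qk.\end{cases}$$

**Remark 12.** Theorems 12 and 20 of Anonymous (2027) state the rates $\widetilde O(\sqrt{q/n})$ and $\widetilde O(1/\sqrt n)$ for $\ell_2$ and $\ell_\infty$ Lipschitz losses of the $q$ maximal scores. These rates cannot hold under separate bounds on the weight vectors. For $\Lambda=1$, the maximal scores at one input fill $[-1,1]^q$. The lower-bound calculation for Corollary 11, applied to this cube, gives $\widetilde\Omega(q^{3/4}/\sqrt n)$ and $\widetilde\Omega(\sqrt{q/n})$ for $n\ge q^{3/2}$, with losses bounded by $2\sqrt q$ and $2$. The discrepancy comes from inequality (12) of that paper, which needs a joint Frobenius bound on the weights.

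### 5.2 Sparse and Correlated Score Sets

An $\ell_p$ ball models approximately sparse scores. An ellipsoid models correlated scores whose variation is concentrated in leading directions.

**Corollary 13.** *Use the Euclidean norm. The following hold up to powers of $L$ and constants depending on $p$ or $\alpha$.*

*(a) If $W=\{v:\|v\|_p\le1\}$ with $1<p<2$ and $K\ge2^n$, then $\mathcal E_n(W)=\widetilde\Theta(n^{-1/(p+1)})$.*

*(b) If $W=\{v:\sum_i i^{2\alpha}v_i^2\le1\}$ with $\alpha>0$ and $K\ge n$, then $\mathcal E_n(W)=\widetilde\Theta\big(n^{-\min\{(1+2\alpha)/3,\ 1/2\}}\big)$.*

**Remark 14.** All sets in (a) have $\varepsilon_n^{\rm lin}\asymp n^{-1/2}$ and $\varepsilon_n^{\rm Lip}\asymp1$, yet their minimax exponents fill the interval $(1/3,1/2)$. In (b), the rate $n^{-1/2}$ is reached at $\alpha=1/4$, whereas $\varepsilon_n^{\rm Lip}$ reaches it only at $\alpha=1/2$. Appendix A.1 compares our results with related work.

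## 6 Conclusion

Two shattering margins determine, up to logarithms, the minimax rate of $\ell_2$, $\ell_\infty$ and mixed-norm Lipschitz quasi-convex losses on every bounded convex set. The upper bound extends to all bounded convex function classes and all norms, and it is nearly tight for kernel MDC models in the ranges of Corollary 11.

Three questions remain. Our lower bound uses one input, so we do not claim a characterization for every class with many inputs. The factor $\sqrt\nu$ can be polynomial in $K$ for norms such as $\ell_1$. Finally, our learner averages exponentially many solutions, and we make no claim of computational efficiency.

## A Appendix

### A.1 Comparison with Related Work

Vector contraction (Maurer, 2016; Lei et al., 2019; Foster & Rakhlin, 2019) gives uniform bounds for all Lipschitz losses. For the sets in Corollary 13(a), no such bound tends to zero uniformly in the dimension.

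The separations between learning, empirical risk minimization and uniform convergence in Shalev-Shwartz et al. (2010), Feldman (2016) and Schliserman & Koren (2024) concern convex losses. Carmon et al. (2023) treat general norm balls, also for convex losses. They combine the complexity of linear functions with a variance bound for Bregman divergences. Hazan et al. (2015) study quasi-convex optimization, but require a local form of quasi-convexity for minibatch objectives. We assume quasi-convexity only for individual losses.

Our proofs borrow several ideas:

- Averaging consistent models is the subject of Larsen (2023). Freezing a worst-case witness for each example in a leave-one-out analysis of bagging appears in Montasser (2026). Lemma 5 adapts this to convex constraints and works at all scales.
- Running a realizable learner on all labelings of a subsample is the reduction of Hopkins et al. (2022).
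- Chaining with families that depend symmetrically on a double sample appears in Audibert & Bousquet (2007).
- Maurey's lemma is used to compare packings with convexly separated packings in Artstein et al. (2004).
- The rare examples in our lower bound are in the spirit of Feldman (2016).

### A.2 Preliminaries

A set $V\subseteq\mathbb R^N$ *shatters* a set of coordinates *with gap* $\theta$ if there are numbers $a_i$ such that every pattern of the conditions $v_i\le a_i$ or $v_i\ge a_i+\theta$ on those coordinates occurs in $V$.

**Lemma 15** (Alon et al., 1997; Anthony & Bartlett, 1999, Theorem 12.8). *Let $V\subseteq[0,B]^N$, $0<\theta\le B$ and $d\ge1$. If $V$ shatters no $d$ coordinates with gap $\theta/2$, then it has an $\ell_\infty$ cover of radius $\theta$ and log-cardinality at most $Cd\log^2(2NB/\theta)$.*

**Lemma 16.** *Let $N\le2n$ and $\theta\ge B/(2n)$. Let $x_1,\dots,x_N$ be inputs and let $\psi_1,\dots,\psi_N$ be 1-Lipschitz functions on $\mathbb R^K$. Suppose either that $\theta\ge3\tau_d$, or that $\theta\ge3\sigma_d$ and all $\psi_i$ are affine. Then $\{(\psi_i(f(x_i)))_{i\le N}:f\in\mathcal F\}$ has an $\ell_\infty$ cover of radius $\theta$ and log-cardinality at most $CdL^2$.*

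*Proof.* Each coordinate ranges over an interval of length at most $B$, so the case $\theta>B$ is trivial. Shattering $d$ coordinates with gap $\theta/2$ would give $\tau_d\ge\theta/2$. For affine $\psi_i$, the separating inequalities extend to convex hulls and would give $\sigma_d\ge\theta/2$. Now apply Lemma 15. ∎

**Lemma 17.** *If $W$ is convex and $0<\sigma<\sigma_d(W)$, there are 1-Lipschitz affine functions $g=(g_1,\dots,g_d)$ with $g(W)\supseteq[-\sigma/2,\sigma/2]^d$. In particular, $d\le K$.*

*Proof.* Separating the hulls in Definition 1 gives such functions $g_i$, and points $v_\omega\in W$ for $\omega\in\{\pm1\}^d$, with $\omega_ig_i(v_\omega)\ge\sigma/2$. For any $\theta\in\mathbb R^d$, choosing $\omega$ to be its signs gives $\langle\theta,g(v_\omega)\rangle\ge\sigma\|\theta\|_1/2$. So the support function of $\operatorname{conv}\{g(v_\omega)\}$ dominates that of the cube. ∎

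We also use the Gilbert–Varshamov bound: $\{\pm1\}^m$ contains at least $e^{m/8}$ vectors that pairwise differ in at least $m/4$ coordinates.

### A.3 Upper Bounds for Quasi-Convex Lipschitz Losses

#### A.3.1 Proof of Lemma 5

*Proof sketch.* We replace each constraint by one half-space, chosen for the leave-one-out average. These half-spaces do not depend on the random subset being averaged over, so a scalar covering argument applies.

**Step 1: Reduction to affine functions.** Fix satisfiable constraints $c_i=(x_i,Q_i)$ for $i\le N=m+1$. Let $u_i$ be the output of $\bar A$ on all of them except $c_i$, and put $\delta_i=\operatorname{dist}(u_i(x_i),Q_i)$. By exchangeability, it suffices to bound $\frac1N\sum_i\delta_i$.

By separation, there is a 1-Lipschitz affine $\psi_i$ with $\psi_i\le0$ on $Q_i$ and $\psi_i(u_i(x_i))=\delta_i$. Take $\psi_i=0$ if $\delta_i=0$. Let $S$ be a uniform subset of $[N]$, and put
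$$X_i=\psi_i\big(A(\{c_l:l\in S\})(x_i)\big).$$
Then $X_i\le0$ when $i\in S$. Also $X_i\le B$ always, because some model satisfies $c_i$. Since $\psi_i$ is affine,
$$\delta_i=\mathbb E[X_i\mid i\notin S]\le2\,\mathbb E(X_i)_+.\tag{2}$$

**Step 2: Counting violations.** Fix $\theta\in[3\Gamma(m),B/2]$ and let $d=\lceil3m\Gamma(m)/\theta\rceil$. Then $d\le m$, so $\sigma_d\le m\Gamma(m)/d\le\theta/3$. Since $m\Gamma(m)\ge B$, we also have $d\le4m\Gamma(m)/\theta$ and $\theta\ge B/(2n)$. Let $V$ be the cover from Lemma 16. It does not depend on $S$.

Put $N_\theta=\#\{i:X_i>2\theta\}$ and $E_v=\{i:v_i>\theta\}$. If $v\in V$ is within $\theta$ of $X$, then $|E_v|\ge N_\theta$ and $E_v\cap S=\emptyset$. Hence
$$\mathbb E\,2^{N_\theta}\le\sum_{v\in V}2^{|E_v|}\Pr(E_v\cap S=\emptyset)=|V|.$$
By Jensen's inequality, $\mathbb EN_\theta\le CL^2m\Gamma(m)/\theta$.

**Step 3: Integration.** For $\theta<3\Gamma(m)$, use $N_\theta\le N$. Since $B/\Gamma(m)\le m<2n$,
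$$\mathbb E\sum_i(X_i)_+=2\int_0^{B/2}\mathbb EN_\theta\,d\theta\le6N\Gamma(m)+CL^3m\Gamma(m).$$
Combine this with (2) and divide by $N$. ∎

#### A.3.2 Proof of Theorem 6

*Proof sketch.* The students' losses exceed the teacher's only slightly. So each student is either close to the teacher in mean absolute loss or clearly better on the sample. We chain through the close students, after clipping their losses to a uniform approximation of the final loss. Each increment is then small both on average and pointwise.

Write $\varepsilon=\varepsilon_n(\mathcal F)$ and $\ell_g(x,y)=\ell(g(x),y)$. Let $D=(z_i)_{i\le n}$, and let $D'=(z_i')_{i\le n}$ be an independent copy. Denote their empirical means by $P_n$ and $P_n'$.

**Step 1: The scales.** The function $\Gamma$ is nonincreasing, because $\sigma_d\le\Gamma(m)$ for $d\ge m$. It also satisfies $\Gamma(2m)\ge\Gamma(m)/2$.

For $d\le n$, the number $d\sigma_d/n$ is at most both $\sigma_d$ and $\sqrt{d\sigma_d\tau_d/n}$. Thus $\Gamma(n)\le\varepsilon$. It follows that $T$ exists, that $m_t<n$ for $t<T$, and that
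$$m_T<2n,\qquad T+1\le CL,\qquad \Gamma_t\ge\varepsilon/2\quad(0\le t\le T).$$

Put $r_t=3\max\{\tau_{m_t},B/n\}$ and $r_{-1}=r_0=3B$. This sequence is nonincreasing.

For $t<T$, choose $d\le m_t$ with $d\sigma_d=m_t\Gamma_t$. Then $\sigma_d\ge\Gamma_t>\varepsilon$, so the definition of $\varepsilon$ forces $d\sigma_d\tau_d\le n\varepsilon^2$. Since $\tau_{m_t}\le\tau_d$, we get $m_t\Gamma_t\tau_{m_t}\le n\varepsilon^2$. By (1), also $m_t\Gamma_tB/n\le B^2\le n\varepsilon^2$. Hence $m_t\Gamma_tr_t\le3n\varepsilon^2$ for $t<T$, and so
$$m_t\Gamma_tr_{t-1}\le6n\varepsilon^2\qquad(0\le t\le T).\tag{3}$$
The case $t=0$ follows directly from (1).

**Step 2: Training error.** Fix $D$ and $f$. Apply Lemma 5 to a uniformly random member of $c_1^t,\dots,c_n^t$. The rounding costs at most $\gamma_t$ and the loss is 1-Lipschitz, so
$$\mathbb E_IP_n(\ell_{u_t}-\ell_f)_+\le2\gamma_t.$$
The identity $a=2a_+-|a|$ gives $\mathbb E_I\widehat R_D(u_t)\le\widehat R_D(f)+4\gamma_t-\Delta_t$. Either $\Delta_{t^*}>8\gamma_{t^*}$ or $t^*=T$. In both cases,
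$$\mathbb E_I\widehat R_D(\hat f)\le\widehat R_D(f)+4\gamma_T-\Delta_{t^*}/2.\tag{4}$$
Note that $t^*$ depends on $(D,f)$ but not on the realized indices $I$.

**Step 3: The chain.** By Lemma 16, the losses of $\mathcal F$ on the examples of $D\cup D'$ have an $\ell_\infty$ cover $V_t$ of radius $r_t$ with $\log|V_t|\le Cm_tL^2$. Choose $V_t$ as a function of that unordered set of examples.

For $0\le t\le t^*$, pick $v_t\in V_t$ within $r_t$ of $\ell_{\hat f}$. Let $a_t$ be the pointwise projection of $\ell_{u_t}$ onto $[v_t-r_t,v_t+r_t]$. These intervals contain the values of $\ell_{\hat f}$, so
$$|a_t-\ell_{\hat f}|\le\min\{2r_t,\ |\ell_{u_t}-\ell_{\hat f}|\},\qquad a_{t^*}=\ell_{\hat f}.$$
Put $a_{-1}=\ell_{f_0}$ and $h_t=a_t-a_{t-1}$. We have $\Delta_t\le8\gamma_t$ for $t<t^*$, $\gamma_{t-1}\le2\gamma_t$ for $t\ge1$, and $|a_{-1}-\ell_{\hat f}|\le B\le\gamma_0$. The triangle inequality now gives
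$$|h_t|\le4r_{t-1},\qquad \mathbb E_{I,D'}P_n|h_t|\le24\gamma_t+2\Delta_{t^*}.\tag{5}$$

Let $U_t=\{I_1,\dots,I_{m_t}\}$. Given $I$ and $(z_i)_{i\in U_t}$, a level-$t$ student is determined by $m_t$ integer grid offsets. Each has absolute value at most $B/\gamma_t+1\le2n$.

Let $H_t$ contain all functions bounded by $4r_{t-1}$ that can be formed as $h_t$ was, using arbitrary satisfiable offsets in this range and arbitrary cover elements at levels $t$ and $t-1$. Then $h_t\in H_t$ for every teacher, and $\log|H_t|\le Cm_tL^2$. The family $H_t$ is unchanged when $z_i$ and $z_i'$ are swapped for any $i\notin U_t$.

**Step 4: Concentration.** For $|\alpha|,|\beta|\le1/8$,
$$e^{\alpha-\beta-4\beta^2}+e^{\beta-\alpha-4\alpha^2}\le2.\tag{6}$$
Indeed, $e^x\le1+x+0.6x^2$ for $x\le1/4$. The two exponents sum to $-4(\alpha^2+\beta^2)$, and their squares sum to at most $6.5(\alpha^2+\beta^2)$.

Set
$$\lambda_t=\frac{\varepsilon}{8(T+1)\Gamma_t},\qquad \eta_t=\frac{\lambda_t}{16r_{t-1}},\qquad Z_t(h)=n\eta_t\big(P_n'h-P_nh-\lambda_tP_n|h|\big).$$
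Step 1 gives $\sum_t\lambda_t\le1/4$. For $h\in H_t$, we have $|\eta_th|\le1/8$ and $4\eta_t^2h^2\le\eta_t\lambda_t|h|$.

Average $e^{Z_t(h)}$ over independent swaps of the pairs $(z_i,z_i')$ with $i\notin U_t$. By (6), each such pair contributes a factor at most 1. Each remaining pair contributes at most $e^{1/4}$. Therefore
$$\mathbb E_{D,D',I}\sum_{h\in H_t}e^{Z_t(h)}\le e^{Cm_tL^2}.$$
By Markov's inequality, with probability at least $1-\delta$ over $D$, the conditional expectation given $D$ is at most $(T+1)e^{Cm_tL^2}/\delta$ for all $t\le T$. This event does not involve the teacher.

On this event, Jensen's inequality and (5) give, for every teacher and every $t\le t^*$,
$$\mathbb E_{I,D'}(P_n'-P_n)h_t\le\lambda_t(24\gamma_t+2\Delta_{t^*})+\frac{Cr_{t-1}}{n\lambda_t}\Big(m_tL^2+\log\frac1\delta\Big).$$

**Step 5: Summation.** The first terms sum to at most $3C_1L^3\varepsilon+\Delta_{t^*}/2$. By (3), the last term is at most $C(T+1)\varepsilon\,(L^2+2^{-t}\log(1/\delta))$. Since $\sum_{t\le t^*}h_t=\ell_{\hat f}-\ell_{f_0}$ and $\hat f$ is independent of $D'$,
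$$\mathbb E_I\big[R(\hat f)-\widehat R_D(\hat f)\big]\le R(f_0)-\widehat R_D(f_0)+\frac{\Delta_{t^*}}2+CL\Big(L^3+\log\frac1\delta\Big)\varepsilon.$$
Add (4) and use $\gamma_T\le C_1L^3\varepsilon$. The terms in $\Delta_{t^*}$ cancel, leaving
$$\mathbb E_IR(\hat f)\le\widehat R_D(f)+\big[R(f_0)-\widehat R_D(f_0)\big]+CL\Big(L^3+\log\frac1\delta\Big)\varepsilon.\tag{7}$$
Use (7) with $\delta/2$, and bound the bracket by Hoeffding's inequality. This proves the first claim.

For the second claim, choose a teacher whose empirical risk is within $\varepsilon$ of the infimum, and integrate the tail bound (7). The bracket has mean zero, and $\mathbb E\inf_f\widehat R_D(f)\le\inf_fR(f)$. ∎

### A.4 Matching Lower Bounds on Every Convex Set

#### A.4.1 Proof of Lemma 8

**Step 1: Merging the two configurations.** Let $m=\lfloor c_0d/L\rfloor$ for a small absolute constant $c_0\le1/5$. Lemma 17, applied with margin $\sigma_d/2$, gives 1-Lipschitz affine functions $g_1,\dots,g_m$ and points $v_\omega\in W$ with
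$$g_i(v_\omega)=2\sigma\omega_i\qquad(\omega\in\{\pm1\}^m).$$

Take $2^d$ points of $W$ at pairwise distance at least $\tau_d/2$. Divide each interval $g_i(W)$ into cells of length $\sigma/512$. Since $\sigma\ge B/(8\sqrt n)$, each interval has at most $e^{CL}$ cells. If $c_0$ is small enough, a subset $U$ of at least $2^de^{-CLm}\ge2^m$ of these points lies in a common cell for every $i$.

Let $\Omega\subseteq\{\pm1\}^m$ be a Gilbert–Varshamov code. For each $\omega\in\Omega$ in turn, choose $u_\omega\in U$ so that
$$w_\omega=(u_\omega+v_\omega)/2\in W$$
is at distance at least $\tau_d/8$ from all points already chosen. The candidates $(u+v_\omega)/2$, $u\in U$, are $\tau_d/4$-separated. So each earlier point excludes at most one candidate, and a choice always exists.

After subtracting a constant from each $g_i$, properties (a) and (b) hold for the family $S_0=\{w_\omega:\omega\in\Omega\}$. They pass to subfamilies.

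**Step 2: Localization.** For $j\ge1$, let $S_j$ be a maximal $2^j\tau_d/8$-separated subset of $S_0$. Since $\tau_d\ge B/\sqrt n$, we have $|S_j|=1$ for some $j\le CL$. Hence some $j\ge0$ satisfies $\log(|S_j|/|S_{j+1}|)\ge cm/L$.

Put $r=2^j\tau_d/8$. Every point of $S_j$ is within $2r$ of a point of $S_{j+1}$. So some ball of radius $2r$ contains an $r$-separated set $S'\subseteq S_0$ with
$$\log|S'|\ge cd/L^2.$$
This set has at least two points, so $r\le B$.

**Step 3: Convex position.** Let $h$ be the largest integer with $2^{h(\nu+1)}<|S'|$. If $C_2$ is large enough, then $h\ge1$ and $h\ge cd/(\nu L^2)$.

Draw $2^h$ independent uniform points of $S'$. Suppose that one of them is at distance less than $r/4$ from the hull of the others. By Definition 2, scaled to a ball of radius $2r$, it is then at distance less than $r/2$ from one of at most $2^{h\nu}$ averages of the others. Each open ball of radius $r/2$ contains at most one point of $S'$. Conditionally on the other points, this event therefore has probability at most $2^{h\nu}/|S'|$.

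A union bound over the $2^h$ points shows that (c) holds with positive probability. The selected points are then distinct, so their codewords are distinct and $h\le m$. ∎

#### A.4.2 Proof of Theorem 9

The upper bound is Theorem 6. For the lower bound, recall that the Bernoulli laws with means $(1\pm\xi)/2$ have KL divergence at most $3\xi^2$ when $0\le\xi\le1/2$.

Choose $d$ attaining $\varepsilon_n(W)$. Then $\sigma_d\ge B/\sqrt n$ by (1), and $d\le K$ by Lemma 17.

**Step 1: Small $d$.** Take $w_0,w_1\in W$ at distance $B'\ge B/2$. Use two labels $a\in\{0,1\}$ with $\ell(v,a)=\min\{B,\|v-w_a\|\}$, so that $\ell(v,0)+\ell(v,1)\ge B'$.

If label $a$ has probability $(1+\xi)/2$, the excess risk of $v$ is at least $\xi\ell(v,a)$. The excess risks under the two distributions therefore sum to at least $\xi B'$. With $\xi=1/(2\sqrt n)$, Le Cam's two-point method gives $\mathcal E_n(W)\ge cB/\sqrt n$.

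If $d<C_2\nu L^2$, then $\varepsilon_n\le B\sqrt{d/n}\le C\sqrt\nu LB/\sqrt n$, and we are done. Otherwise, take the configuration of Lemma 8.

**Step 2: The loss and the distributions.** Put
$$Q=\operatorname{conv}\{w_b\},\qquad Q_{l,a}=\operatorname{conv}\{w_b:b_l=a\},\qquad \sigma'=\tfrac{1023}{1024}\sigma,\qquad \rho=\frac{\sigma}{512r}\le\frac1{512}.$$
For $\beta\in\{0,1\}^h$, define $P_\beta$ using three types of label.

- *Hull label*, with probability $1/2$. Its loss is $\min\{B,\operatorname{dist}(v,Q)\}$.
- *Frequent labels* $(i,\pm)$ for $i\le m$, equally likely, with total probability $1/2-\rho$. Their losses are $\min\{\sigma',(\sigma'\mp g_i(v))_+\}$.
- *Rare labels* $(l,a)$ for $l\le h$ and $a\in\{0,1\}$, with total probability $\rho$. The index $l$ is uniform, and $a=\beta_l$ with probability $(1+\xi)/2$. Their losses are $\min\{r/8,(\operatorname{dist}(v,Q_{l,a})-r/16)_+\}$.

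This uses $1+2m+2h\le5m\le d\le K\le|\mathcal Y|$ labels. Unused labels get a constant loss. Every loss is a clipped 1-Lipschitz convex function with values in $[0,B]$. Adding a constant to each makes all clipping levels equal to $B$ and changes no excess risk.

**Step 3: Every output can be rounded to a candidate.** Replace an output $v$ by a nearest point of $Q$. The contribution of the hull label falls by $\frac12\min\{B,\operatorname{dist}(v,Q)\}$. The other contributions together rise by at most this amount. So we may assume that $v=\sum_b\lambda_bw_b$ is a convex combination.

The mean loss on the frequent labels is
$$F(v)=\frac{\sigma'}2+\frac1{2m}\sum_{i\le m}(\sigma'-|g_i(v)|)_+.$$
By (a), $F$ attains its minimum $\sigma'/2$ at every $w_b$. There are two cases.

*Case 1: some $\lambda_b\ge63/64$.* By (c), $\|v-w_b\|\le r/16$. If $b_l=a$, then $\operatorname{dist}(v,Q_{l,a})\le r/16$. If $b_l\ne a$, then $\operatorname{dist}(v,Q_{l,a})\ge3r/16$. Hence $v$ and $w_b$ have the same loss $\frac r8\mathbf 1\{b_l\ne a\}$ on each rare label. Replacing $v$ by $w_b$ does not increase the risk.

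*Case 2: all $\lambda_b<63/64$.* Put $\bar\omega=\sum_b\lambda_b\omega(b)$. By (b),
$$\frac1m\sum_i(1-|\bar\omega_i|)\ge\frac1{2m}\sum_i(1-\bar\omega_i^2)\ge\frac14\sum_{b\ne b'}\lambda_b\lambda_{b'}\ge\frac1{256}.$$
By (a), $\sigma'-|g_i(v)|\ge\sigma(1-|\bar\omega_i|-1/512)$. Therefore $F(v)\ge\sigma'/2+\sigma/1024$.

The frequent labels have probability at least $1/4$. On them, $v$ pays at least $\sigma/4096=\rho r/8$ more than any $w_b$. This is the largest possible contribution of all the rare labels. So replacing $v$ by any fixed $w_b$ does not increase the risk.

These replacements do not depend on $\beta$. We may therefore assume that the learner returns some $w_{\hat b}$.

**Step 4: Testing.** Under $P_\beta$,
$$R(w_{\hat b})-R(w_\beta)=\frac{\sigma\xi}{4096}\cdot\frac1h\#\{l:\hat b_l\ne\beta_l\}.$$
Choose $\xi=\frac12\min\{1,\sqrt{h/(n\rho)}\}$. If $\beta$ and $\beta'$ differ in one bit, then
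$$\mathrm{KL}(P_\beta^n\,\|\,P_{\beta'}^n)\le3n\rho\xi^2/h\le3/4.$$
By Pinsker's inequality, their total variation distance is below $2/3$. For uniform $\beta$, each bit of $\hat b$ is thus wrong with probability at least $1/6$. Hence
$$\mathcal E_n(W)\ge c\sigma\xi\ge c\min\Big\{\sigma,\sqrt{h\sigma r/n}\Big\}\ge\frac{c}{\sqrt\nu\,L}\,\varepsilon_n(W).$$
For a class whose scores at $x_0$ include $W$, put all input mass on $x_0$. ∎

### A.5 Minimax Rates for Different Prediction Models

#### A.5.1 Proof of Corollary 11

By scaling, take $\Lambda=1$. Let $\kappa=\sqrt q$ for the mixed norm and $\kappa=1$ for $\ell_\infty$. In both cases, $\|v\|_\infty\le\|v\|\le\min\{\|v\|_2,\kappa\|v\|_\infty\}$.

**Upper bound.** Suppose that the hulls in Definition 1 are $\sigma$-separated. Let $g_i$ be separating linear functionals of dual norm at most 1, so that $\|g_i\|_2\le1$. For independent uniform signs $\omega_i$,
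$$\frac{d\sigma}2\le\mathbb E\sup_f\sum_i\omega_i\langle g_i,f(x_i)\rangle\le\sum_{j,s}\Big(\sum_ig_{i,js}^2\Big)^{1/2}\le\sqrt{qkd}.$$
Thus $\sigma_d\le2\sqrt{qk/d}$.

For $0<\tau<\tau_d$, the values of the $2^d$ witnessing models form a $\tau/\kappa$-separated subset of $[-1,1]^{dqk}$ in $\ell_\infty$. Any cover of radius $\theta=\tau/(3\kappa)\le1$ has at least $2^d$ elements. By the bound on $\sigma_d$, at most $16qk/\theta^2$ coordinates can be shattered with gap $\theta/2$. Lemma 15 gives
$$d\le Cqk\,\theta^{-2}\log^2(4dqk/\theta).$$
Considering the cases $\theta\le d^{-1/2}$ and $\theta>d^{-1/2}$, we obtain $\tau_d\le C\kappa\sqrt{qk/d}\,\log(edqk)$. Therefore
$$\varepsilon_n(\mathcal F_1)\le C\sqrt{\kappa qk\log(enqk)/n},$$
and Theorem 6 applies.

**Lower bound.** At an input with $\|\phi(x_0)\|=1$, the scores fill $W=[-1,1]^{qk}$. Take $d=\max\{1,\lfloor qk/8\rfloor\}\le n$. Coordinate functionals give $\sigma_d(W)\ge2$.

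Two Gilbert–Varshamov codewords differ in at least $qk/4$ entries, and hence in at least $q/4$ dimensions. So $\tau_d(W)\ge\kappa$. It follows that $\varepsilon_n(W)\ge c\min\{1,\sqrt{\kappa qk/n}\}$. Apply Theorem 9 and use $n\ge\kappa qk$. ∎

#### A.5.2 Proof of Corollary 13

Let $d\le n$. Constants in this proof may depend on $p$ or $\alpha$.

**The margin $\sigma_d$.** The two sets contain a coordinate cube $[-a,a]^d$, with $a=d^{-1/p}$ and $a=d^{-\alpha-1/2}$ respectively. Hence $\sigma_d\ge2a$.

For the converse, take $0<\sigma<\sigma_d$. Let $G$ be the $d\times K$ matrix of linear parts from Lemma 17. Its rows have length at most 1, so its columns satisfy $\sum_i\|G_i\|_2^2\le d$. Comparing widths gives
$$\sigma\|\theta\|_1\le2\sup_{v\in W}\langle G^\top\theta,v\rangle\qquad(\theta\in\mathbb R^d).\tag{8}$$

Let $\theta$ be a standard Gaussian vector in the orthogonal complement of $\lfloor d/2\rfloor$ chosen columns, and let $\Pi$ be the projection onto that complement. Then
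$$\mathbb E\|\theta\|_1=\sqrt{2/\pi}\sum_i\sqrt{\Pi_{ii}}\ge\sqrt{2/\pi}\,\operatorname{tr}\Pi\ge cd.$$

In case (a), choose the longest columns. The remaining columns have squared length at most 2. With $p'=p/(p-1)>2$, Gaussian moments give $\mathbb E\|G^\top\theta\|_{p'}\le Cd^{1/p'}$. By (8), $\sigma_d\asymp d^{-1/p}$.

In case (b), choose the first columns. The expected supremum in (8) is at most $(d/2)^{-\alpha}\sqrt d$. Thus $\sigma_d\asymp d^{-\alpha-1/2}$.

**The margin $\tau_d$.** In case (a), $W$ contains $2^d$ coordinate vectors, so $\sqrt2\le\tau_d\le2$.

In case (b), $W$ contains a $d$-dimensional ball of radius $d^{-\alpha}$, and a volume argument gives $\tau_d\ge d^{-\alpha}/2$. An ellipsoid with semi-axes $a_1\ge a_2\ge\cdots$ is covered by $N$ balls of any radius exceeding $6\sup_i(a_1\cdots a_i/N)^{1/i}$ (Carl & Stephani, 1990, Proposition 1.3.2). Taking $N=2^{d-1}$ gives $\tau_d\le Cd^{-\alpha}$.

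**The rates.** In case (a),
$$\varepsilon_n\asymp\max_{d\le n}\min\Big\{d^{-1/p},\sqrt{d^{1-1/p}/n}\Big\}\asymp n^{-1/(p+1)},$$
with the maximum at $d\asymp n^{p/(p+1)}$. In case (b),
$$\varepsilon_n\asymp\max_{d\le n}\min\big\{d^{-\alpha-1/2},\ d^{1/4-\alpha}n^{-1/2}\big\}.$$
The maximum is at $d\asymp n^{2/3}$ if $\alpha<1/4$, and at $d=1$ otherwise. This gives $n^{-(1+2\alpha)/3}$ and $n^{-1/2}$ respectively. Since $\nu\le C$ for the Euclidean norm, Theorem 9 completes the proof. ∎
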